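# From a Good F1-Score to an Accurate Level Set: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active level set estimation is analyzed by one standard and tested by another. Theorems ask that every point be classified correctly up to a tolerance, while experiments report the $F_1$-score, which forgives a fraction of mistakes. We determine how far apart the costs of these two goals can be. For any homogeneous Gaussian process (GP) prior on $N$ points, we turn any policy with a nontrivial pooled $F_1$-score into one that is accurate at every point, using $N^{1/3+o(1)}$ times as many measurements. Our algorithm, RERUN, runs the given policy on randomly corrupted copies of the unknown function. The exponent is optimal: there are stationary priors for which an $F_1$-score tending to one costs an arbitrarily small power of $N$, while accuracy at every point costs $N^{1/3}$. We also find the exact worst-case exponent as a function of the threshold and the budget, and treat implicit thresholds and batches.

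## 1 Introduction

Level set estimation asks where an unknown function exceeds a threshold, given few noisy measurements. Gotovos *et al.* [2013] proved that their LSE algorithm returns an *$\epsilon$-accurate* solution, in which no point is misclassified by more than $\epsilon$. Their experiments, like many since, use narrower confidence intervals than the proof allows and report the $F_1$-score.

The difference matters when the superlevel set is small. In their lake monitoring application, a hotspot is a location whose concentration exceeds a given fraction of the maximum. A survey with a high $F_1$-score finds most hotspots, whereas an accurate survey finds every clear one. If most hotspots can be found cheaply, how expensive can the rest be?

One might expect a logarithmic overhead, as in ordinary probability amplification. However, repeating a policy does not redraw the function. A hotspot whose surroundings look unpromising may be missed every time, and among many hotspots some will have very unpromising surroundings.

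We show that the worst-case overhead is the cube root of the domain size. The remedy is to show the policy a mixture of the true function and a simulated one. In a small fraction of these mixtures an unusual hotspot looks ordinary, and the policy then takes the measurements that reveal it.

**Related work.** The straddle heuristic is due to Bryan *et al.* [2005]. The guarantees of Gotovos *et al.* [2013] were refined by Bogunovic *et al.* [2016] and Shekhar and Javidi [2019], and Mason *et al.* [2022] gave nearly optimal instance-dependent bounds in a frequentist setting. These works bound the cost of accuracy through information gain or experimental design. The closest to ours is that of Ishibashi *et al.* [2025], who derive a bound on the $F_1$-score from an accuracy guarantee. We know of no earlier result in the converse direction. For independent, passively observed coordinates, the analogous distinction is between almost full and exact recovery [Butucea *et al.*, 2018].

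Our main tool is reverse hypercontractivity [Borell, 1982], used as in the two-set inequality of Mossel *et al.* [2006]. Probing with random perturbations of an input appears in nearest neighbor search [Panigrahy, 2006]. Our hard priors are variants of the generalized random energy model [Derrida, 1985]. Addario-Berry and Maillard [2018] studied the cost of finding one high point in such models. We borrow their devices of estimating an internal node by averaging over descendants and of revealing whole subtrees in a lower bound.

**Contributions.**

- We give a black-box reduction from $\epsilon$-accuracy to the $F_1$-score with overhead $N^{1/3+o(1)}$.
- We refine the exponent for each threshold and budget, and prove matching lower bounds against all policies.
- We extend the reduction to batches and, under a condition on the size of the superlevel set, to implicit thresholds.

## 2 Background and Problem Statement

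Let $D$ be a set of $N$ points, let $f\sim\mathcal{GP}(0,k)$ with $k$ known, and let $H=\{x: f(x)>h\}$ for a threshold $h\ge0$. A measurement at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. A *policy* with budget $T$ takes at most $T$ measurements, adaptively and possibly at random, and outputs a set $\hat H$.

The output is *$\epsilon$-accurate* if
$$\{x:f(x)>h+\epsilon\}\subseteq\hat H\subseteq\{x:f(x)\ge h-\epsilon\}.$$
Its *realized* $F_1$-score is $2|\hat H\cap H|/(|\hat H|+|H|)$. The *pooled* $F_1$-score of the policy adds up the counts over draws of $f$ before dividing:
$$\frac{2\,\mathbb E|\hat H\cap H|}{\mathbb E|\hat H|+\mathbb E|H|}.$$
Our upper bounds start from the pooled score, and Section 4.2 treats the realized one. Our lower bounds cover both.

**Gaussian processes.** A prior is *homogeneous* if $k(x,x)=1$ and the permutations of $D$ that preserve $k$, called symmetries, act transitively. Every unit-variance stationary kernel on a periodic grid is homogeneous.

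After any adaptive sequence of measurements, the posterior of $f(x)$ is Gaussian. Its variance depends only on the measured locations and cannot increase when locations are added. We write $\sigma_\pi(x)$ for the posterior standard deviation when policy $\pi$ stops.

Throughout, $\lambda=\sqrt{2\log N}$, which is an upper bound on $\mathbb E\max f$. The Gaussian tail $\bar\Phi=1-\Phi$ satisfies, for $u,t\ge0$,
$$\frac{e^{-u^2/2}}{3(1+u)}\le\bar\Phi(u)\le\tfrac12e^{-u^2/2},\qquad \bar\Phi(u+t)\le e^{-(1+u)t/3}\,\bar\Phi(u).\tag{1}$$
The last bound holds because the Gaussian hazard rate beyond $u$ is at least $\max\{u,\sqrt{2/\pi}\}$.

## 3 The RERUN Algorithm

RERUN uses a given policy $\pi$ only to choose locations. It discards the sets that $\pi$ outputs.

**Algorithm 1** The RERUN algorithm

**Input:** prior $k$, policy $\pi$, threshold $h$, tolerance $\epsilon$, parameters $\rho,K,\beta$

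1. For $j=1,\dots,K$, independently:
   - Draw $g_j\sim\mathcal{GP}(0,k)$ and relabel $D$ by a uniformly random symmetry.
   - Run $\pi$. When it requests $x$, take a real measurement $y$ at $x$, draw $\tilde n\sim\mathcal N(0,\sigma^2)$, and answer $\rho y+\sqrt{1-\rho^2}\,(g_j(x)+\tilde n)$.
2. Compute the posterior mean $\mu_*$ and standard deviation $\sigma_*$ from all real measurements.
3. Return $\hat H=\{x:\mu_*(x)-\beta^{1/2}\sigma_*(x)+\epsilon>h\}$.

**Sample selection.** Run $j$ sees the function $\rho f+\sqrt{1-\rho^2}\,g_j$ with noise variance $\sigma^2$. This function has the prior distribution, so $\pi$ faces the problem it was designed for. Since posterior variances depend only on locations, a run that pins down the corrupted function at $x$ also pins down $f(x)$.

**Classification.** Step 3 is the superlevel rule of LSE, applied once. Points that remain uncertain are declared to be below the threshold. The analysis must therefore show that no point of $H$ remains uncertain.

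**Theoretical analysis.** For $F,\delta\in(0,1)$, put
$$\kappa=\frac{F(1-F)}4,\qquad \beta=2\log\frac{4N}\delta,\qquad \epsilon_F=C(1-F)\sqrt{\log(1/\kappa)}\;\frac{\sqrt\beta}{1+h},$$
where $C$ is the absolute constant of Lemma 1.

**Theorem 1.** *Let the prior be homogeneous, and let $\pi$ have budget $T$ and pooled $F_1$-score at least $F$. Set*
$$\rho=\tfrac12,\qquad X=\sqrt{2\log\big(3(1+\sqrt\beta)/\kappa\big)},\qquad K=\Big\lceil\beta\, e^{(\sqrt\beta+2X)^2/6}\Big\rceil.$$
*For every $\epsilon\ge\epsilon_F$, RERUN takes at most $KT$ measurements and is $\epsilon$-accurate with probability at least $1-\delta$. If $\delta\kappa=N^{-o(1)}$, then $K=N^{1/3+o(1)}$.*

The proof has two steps. First, a good score forces $\pi$ to leave a small posterior variance at a fair share of the points of $H$. Second, every point of $H$ joins that share in some run.

To see where the exponent comes from, split $f$ into its value at $x$ and an independent residual. Among $N$ points, those of height $h$ can have residuals that are unusual by $Y=\sqrt{\beta-h^2}$ standard deviations. With $\rho=1/2$, the simulated part has variance $3/4$. It must restore a height of $h/2$ and cancel a deviation of $Y/2$, which has probability about
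$$\exp\Big(-\frac{h^2/4+Y^2/4}{2\cdot 3/4}\Big)=e^{-\beta/6}\approx N^{-1/3}.$$
The threshold cancels. Appendix A makes this calculation rigorous for an arbitrary policy.

In the hotspot regime, where $h$ is a fixed fraction of $\lambda$, a constant score gives $\epsilon_F=O(1)$, a vanishing fraction of the threshold. Any fixed tolerance is reached once $F$ is a constant close enough to one.

## 4 Extensions

### 4.1 The Exact Exponent

The overhead can be lowered by tuning $\rho$ to the threshold. When $\pi$ is expensive, it also pays to use fewer runs and then measure the remaining candidates directly. For $\alpha\in(0,1)$ and $a,v\in[0,1]$, define
$$d(v)=\alpha\sqrt v-\sqrt{(1-\alpha^2)(1-v)},\qquad g(v)=\alpha^2v-\max\{d(v),0\}^2,$$
$$G(\alpha,a)=\max\{g(v):0\le v\le1,\ a+\alpha^2v\le1\}.$$

**Theorem 2.** *Fix $\alpha$, $a$ and $\delta$. Consider homogeneous priors with $N\to\infty$ and $h=(\alpha+o(1))\lambda$. Suppose that budget $N^{a+o(1)}$ suffices for a pooled $F_1$-score of at least $F$, where $\kappa=N^{-o(1)}$. Then budget $N^{a+G(\alpha,a)+o(1)}$ suffices for $\epsilon_F$-accuracy with probability at least $1-\delta$.*

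To find the worst threshold, write $w=\alpha\sqrt v$. By Cauchy–Schwarz, $d(v)\ge2w-1$, with equality when $\alpha^2=v$. The function $w^2-\max\{2w-1,0\}^2$ increases up to $w=2/3$, where it attains its maximum $1/3$. The constraint is $w^2\le1-a$, so for $a<1$,
$$\max_\alpha\,\big(a+G(\alpha,a)\big)=\begin{cases}a+\frac13,&a\le\frac59,\\[2pt] 1-(2\sqrt{1-a}-1)^2,&\frac59\le a\le\frac34,\\[2pt] 1,&a\ge\frac34.\end{cases}\tag{2}$$

### 4.2 Implicit Levels and Realized Scores

Now let $H=\{x:f(x)>\omega\max f\}$ with $\omega\in(0,1)$.

**Corollary 1.** *Consider homogeneous priors with $\omega\,\mathbb E\max f=(\alpha+o(1))\lambda$, where $\alpha\in(0,1)$, and a policy with budget $T$. Suppose that with probability at least $1/2$, both its realized $F_1$-score is at least $1/2$ and $|H|\ge N^{1-\alpha^2-o(1)}$. Then, for fixed $\delta$, budget $TN^{1/3+o(1)}$ suffices for $\epsilon$-accuracy at the implicit level with probability at least $1-\delta$, where $\epsilon=o(\mathbb E\max f)$.*

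The size condition says that $H$ is as large as a first moment calculation predicts. This is how the high points of the planar Gaussian free field behave, for example [Daviaud, 2006].

### 4.3 Batches and Inhomogeneous Priors

The runs in Algorithm 1 do not interact. If $\pi$ uses $R$ batches of size $B$, RERUN can therefore use $R$ batches of size $KB$. Theorem 1 requires no additional rounds of feedback.

Homogeneity serves only to spread the pooled score evenly over $D$. Theorem 1 holds without the random relabeling for any centered prior with $k(x,x)\le1$, provided that every $x$ satisfies
$$2\Pr\{x\in\hat H\cap H\}\ge F\big(\Pr\{x\in\hat H\}+\Pr\{x\in H\}\big).\tag{3}$$
Indeed, the proof treats one point at a time. Rescaling $f(x)$ to unit variance raises its threshold, which only improves the bound on the standard deviation in Lemma 1.

## 5 Lower Bounds

Theorem 2 cannot be improved, even by policies tailored to the prior.

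**Theorem 3.** *Let $\alpha,a\in(0,1)$ and $b<a+G(\alpha,a)$. There are $c>0$ and unit-variance stationary priors on periodic grids of a fixed dimension, with $N\to\infty$, for which the following hold at $h=\alpha\lambda$.*

1. *Some policy with budget $N^a$ has a pooled $F_1$-score tending to one and a realized $F_1$-score tending to one in probability.*
2. *Every policy with budget $N^b$ is $c\lambda$-accurate with probability tending to zero, even if measurements are noiseless.*

**The priors.** Each prior is the sum of a hierarchical field and an additive field that is cheap to learn. A typical point of $H$ gains its height at a steady pace down the hierarchy. Few nodes keep that pace, so following them is cheap. Some points of $H$, however, start slowly and finish fast. For $\alpha^2=2/3$ and $a\le5/9$, they move at half the usual pace through two thirds of the variance and at twice the pace afterwards. Finding them requires opening about $N^{a+1/3}$ equally promising nodes.

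**Discussion.** Theorems 2 and 3 show that (2) is the exact worst-case exponent of accuracy when a good score costs $N^a$. In particular, a good score implies accuracy with a sublinear power of $N$ precisely when $a<3/4$.

The information gain misses this behavior. Take $\alpha^2=2/3$ and $a$ small. The prior of Appendix D then has at least $N^{5/9}$ points carrying independent components of constant variance, so the maximum information gain grows linearly up to that budget. For fixed $\epsilon$, the bound of Gotovos *et al.* [2013] is therefore at least $N^{5/9}$. RERUN uses $N^{a+1/3+o(1)}$ measurements.

## 6 Conclusion

For homogeneous priors, passing from a good pooled $F_1$-score to accuracy at every point costs a factor of at most $N^{1/3+o(1)}$, and this exponent is attained. A benchmark based on the $F_1$-score can thus understate the cost of accuracy polynomially, but only by the amount in (2). We have not determined whether the size condition of Corollary 1 can be removed for realized scores.

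## References

[Addario-Berry and Maillard, 2018] L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.

[Bogunovic *et al.*, 2016] I. Bogunovic, J. Scarlett, A. Krause, and V. Cevher. Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. In *NIPS*, 2016.

[Borell, 1982] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

[Bryan *et al.*, 2005] B. Bryan, J. Schneider, R. Nichol, C. Miller, C. Genovese, and L. Wasserman. Active learning for identifying function threshold boundaries. In *NIPS*, 2005.

[Butucea *et al.*, 2018] C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46, 2018.

[Daviaud, 2006] O. Daviaud. Extremes of the discrete two-dimensional Gaussian free field. *Annals of Probability*, 34, 2006.

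[Derrida, 1985] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

[Gotovos *et al.*, 2013] A. Gotovos, N. Casati, G. Hitz, and A. Krause. Active learning for level set estimation. In *IJCAI*, 2013.

[Ishibashi *et al.*, 2025] H. Ishibashi, K. Matsui, K. Kutsukake, and H. Hino. An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. arXiv:2503.20272, 2025.

[Mason *et al.*, 2022] B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain. Nearly optimal algorithms for level set estimation. In *AISTATS*, 2022.

[Mossel *et al.*, 2006] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.

[Panigrahy, 2006] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. In *SODA*, 2006.

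[Shekhar and Javidi, 2019] S. Shekhar and T. Javidi. Multiscale Gaussian process level set estimation. In *AISTATS*, 2019.

## A Proof of Theorem 1

We regard the random relabeling as part of $\pi$. The probabilities in (3) then do not depend on $x$, so (3) holds at every point.

**Lemma 1.** *There is an absolute constant $C$ such that (3) implies*
$$\Pr\{f(x)>h,\ \sigma_\pi(x)\le s_F\}\ge\kappa\,\bar\Phi(h),\qquad s_F=\frac{C(1-F)\sqrt{\log(1/\kappa)}}{1+h}.$$

*Proof.* Write $Z=f(x)$, $p=\bar\Phi(h)$, $E=\{x\in\hat H\}$ and $\eta=1-F$. Given the data and the randomness of $\pi$, the event $E$ is determined and $Z\sim\mathcal N(M,S^2)$ with $S=\sigma_\pi(x)$.

*Case $\eta>1/48$.* Let $r=\sqrt{2\log(4/F)}$, $s=12r/(1+h)$ and $Q=\{M\ge h-rS\}$. Outside $Q$, the posterior probability of $Z>h$ is at most $\bar\Phi(r)\le F/4$. By (3),
$$\Pr\{Z>h,\,Q\}\ge\tfrac F2(p+\Pr E)-\tfrac F4\Pr E\ge Fp/2.$$
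On $Q\cap\{S>s\}$, the posterior probability of $Z>h+rs$ is at least $\bar\Phi(2r)$. This is at least $e^{-3r^2}$, by (1) and $r^2\ge2\log4$. Hence
$$\Pr\{Q,\,S>s\}\le e^{3r^2}\bar\Phi(h+rs)\le e^{-r^2}p\le Fp/4.$$
Subtracting gives $\Pr\{Z>h,\,S\le s\}\ge Fp/4$.

*Case $\eta\le1/48$.* By (3), $\Pr E\le3p$, and the probability of misclassifying $x$ is at most $\eta(p+\Pr E)\le4\eta p$. Let $r=\sqrt{2\log(1/\eta)}$, $t=144\eta/(1+h)$ and $s=rt$.

At any $\xi\ge-r$, the Gaussian density is at most $e^{1+1/(2r^2)}\le5$ times its value at $\xi-1/r$. Therefore $\Phi(u+1/r)\le5\Phi(u)+\eta$ for all real $u$. On $\{S>s\}$ we have $t/S<1/r$, so applying this inequality to the posterior gives
$$\Pr\{h<Z\le h+t,\ S>s\}\le\Pr\{E^c,Z>h\}+5\Pr\{E,Z\le h\}+\eta\Pr E\le23\eta p.$$
By (1), $\Pr\{h<Z\le h+t\}\ge(1-e^{-48\eta})p\ge24\eta p$. Thus $\Pr\{Z>h,\,S\le s\}\ge\eta p$.

In both cases the probability is at least $\kappa p$, and $s\le s_F$ for a large enough absolute $C$. □

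Let $U,U'$ be standard Gaussian vectors with $U'=\rho U+\sqrt{1-\rho^2}\,U''$, where $U''$ is an independent copy of $U$ and $\rho\in(0,1)$. Reverse hypercontractivity states that, for nonnegative $A,B$ and $p_1,p_2\in(0,1)$ with $(1-p_1)(1-p_2)\ge\rho^2$,
$$\mathbb E[A(U')B(U)]\ge(\mathbb EA^{p_1})^{1/p_1}(\mathbb EB^{p_2})^{1/p_2}.\tag{4}$$
See Borell [1982]. It is also the Gaussian limit of Corollary 3.3 of Mossel *et al.* [2006]. The next lemma sharpens their two-set bound when both sets lie far out in a common direction.

**Lemma 2.** *Let $\mathbf e$ be a unit vector, let $X,Y>0$, and let $u,h\ge0$ satisfy $\rho u\le h$ and $\rho h\le u$. Let $A$ and $B$ take values in $[0,1]$ and vanish outside $\{\langle\mathbf e,\cdot\rangle>u\}$ and $\{\langle\mathbf e,\cdot\rangle>h\}$, respectively. If $\mathbb EA\ge e^{-(u^2+X^2)/2}$ and $\mathbb EB=e^{-(h^2+Y^2)/2}$, then $\mathbb E[A(U')B(U)]\ge q\,\mathbb EB$, where*
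$$q=\exp\Big(-\frac{(u-\rho h)^2+(X+\rho Y)^2}{2(1-\rho^2)}\Big).\tag{5}$$

*Proof.* Shifting $(U',U)$ by $(u\mathbf e,h\mathbf e)$ gives
$$\mathbb E[A(U')B(U)]=e^{-J}\,\mathbb E\big[A(U'+u\mathbf e)B(U+h\mathbf e)\,e^{-t_1\langle\mathbf e,U'\rangle-t_2\langle\mathbf e,U\rangle}\big],$$
where
$$J=\frac{u^2-2\rho uh+h^2}{2(1-\rho^2)},\qquad t_1=\frac{u-\rho h}{1-\rho^2}\le u,\qquad t_2=\frac{h-\rho u}{1-\rho^2}\le h.$$
Both inner products are positive wherever the integrand is nonzero. The last expectation is therefore at least $\mathbb E[\tilde A(U')\tilde B(U)]$, where
$$\tilde A(\xi)=A(\xi+u\mathbf e)e^{-u\langle\mathbf e,\xi\rangle},\qquad\tilde B(\xi)=B(\xi+h\mathbf e)e^{-h\langle\mathbf e,\xi\rangle}.$$
These functions take values in $[0,1]$. Shifting back shows that $\mathbb E\tilde A\ge e^{-X^2/2}$ and $\mathbb E\tilde B=e^{-Y^2/2}$.

Apply (4) with $p_1=(1-\rho^2)/(1+\rho Y/X)$ and $p_2=(1-\rho^2)/(1+\rho X/Y)$, for which $(1-p_1)(1-p_2)=\rho^2$. Since $\tilde A^{p_1}\ge\tilde A$ and $\tilde B^{p_2}\ge\tilde B$,
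$$\mathbb E[\tilde A(U')\tilde B(U)]\ge\exp\Big(-\frac{X^2+2\rho XY+Y^2}{2(1-\rho^2)}\Big).$$
Multiplying by $e^{-J}$ and dividing by $\mathbb EB$ gives (5). □

**Lemma 3.** *Let $h^2<\beta$ and $Y=\sqrt{\beta-h^2}$, and let $u,X,\rho,q$ be as in Lemma 2. Suppose that, for some $s$,*
$$\Pr\{f(x)>u,\ \sigma_\pi(x)\le s\}\ge e^{-(u^2+X^2)/2}.$$
*After $K\ge\beta/q$ runs, $\Pr\{f(x)>h,\ \sigma_*(x)>s\}\le2e^{-\beta/2}$.*

*Proof.* Write $f$ as a linear image of $U$, with $f(x)=\langle\mathbf e,U\rangle$. The function seen by one run is the same linear image of $U'$. Call the run successful if its locations give posterior standard deviation at most $s$ at $x$. One success implies $\sigma_*(x)\le s$.

Let $A(U')$ be the success probability given $U'$, multiplied by $\mathbf 1\{\langle\mathbf e,U'\rangle>u\}$. Consider the event
$$\mathcal B=\{f(x)>h,\ \mathbb E[A(U')\mid U]<q\}.$$
If $\Pr\mathcal B\ge e^{-\beta/2}$, then $B=e^{-\beta/2}\mathbf 1_{\mathcal B}/\Pr\mathcal B$ contradicts Lemma 2. Hence $\Pr\mathcal B<e^{-\beta/2}$.

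Given $U$, the runs are independent. On $\{f(x)>h\}\setminus\mathcal B$, they all fail with probability at most $(1-q)^K\le e^{-\beta}$. □

**Lemma 4.** *Let $\epsilon\ge\epsilon_F=\sqrt\beta\,s_F$. Outside an event of probability at most $\delta/4$, Step 3 is $\epsilon$-accurate whenever $\sigma_*\le s_F$ on $H$.*

*Proof.* Since the posterior is Gaussian, $|f-\mu_*|\le\sqrt\beta\,\sigma_*$ on all of $D$, except with probability at most $Ne^{-\beta/2}=\delta/4$. In that case $x\in\hat H$ implies $f(x)>h-\epsilon$. If $f(x)>h+\epsilon$, then
$$\mu_*(x)-\sqrt\beta\,\sigma_*(x)+\epsilon\ge f(x)-2\sqrt\beta\,s_F+\epsilon>h,$$
so $x\in\hat H$. □

To prove Theorem 1, suppose first that $h^2<\beta$. By Lemma 1 and (1), Lemma 3 applies with $u=h$, $s=s_F$ and the stated $X$. For $\rho=1/2$,
$$\log(1/q)=\tfrac23\Big(\tfrac{h^2+Y^2}4+XY+X^2\Big)\le\frac{(\sqrt\beta+2X)^2}6.$$
If $h^2\ge\beta$, the conclusion of Lemma 3 already follows from (1). In either case a union bound gives $\sigma_*\le s_F$ on $H$, except with probability at most $\delta/2$. Lemma 4 completes the proof.

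## B Proof of Theorem 2

**Lemma 5.** *Fix a policy $\pi$, a point $x$ and $v\in(0,1)$, and let $Q=\{\sigma_\pi^2(x)\le1-v\}$. There is a variable $W\sim\mathcal N(0,v)$ such that $f(x)-W\sim\mathcal N(0,1-v)$ is independent of $(W,\mathbf 1_Q)$. On $Q$, it can be computed from the data and independent randomness.*

*Proof.* Append a noiseless measurement of $f(x)$ to the policy. Given the past and the next location, each increment of the posterior mean at $x$ is a centered Gaussian of known variance. These variances sum to one.

Consider the step during which their running sum reaches $v$. Use an independent Brownian bridge to split its increment into two conditionally independent Gaussian increments, so that the first brings the sum exactly to $v$. Let $W$ be the value at the split. The event $Q$ says that this step is not the appended one, so it is determined before the split.

The variances before and after the split are predictable and sum to $v$ and $1-v$. Iterating conditional characteristic functions gives the stated distributions and independence. □

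The function $g$ is linear for $v\le1-\alpha^2$, where $d(v)\le0$. Beyond that point,
$$g(v)=2\alpha\sqrt{(1-\alpha^2)v(1-v)}-(1-\alpha^2)(1-v).$$
It is continuously differentiable on $(0,1)$ and concave, with a unique maximizer $v^*\in(1-\alpha^2,1)$. Thus $G(\alpha,a)=g(v)$ for $v=\min\{v^*,(1-a)/\alpha^2\}$. Fix this $v$.

By Lemma 4, it suffices to achieve $\sigma_*\le s_F$ on $H$, except with probability $\delta/2+o(1)$. Our assumptions give $s_F\to0$ and $s_F=N^{-o(1)}$. Any single point can therefore be brought to standard deviation $s_F$ with $\lceil\sigma^2/s_F^2\rceil=N^{o(1)}$ direct measurements.

If $d(v)\le0$, then $a+G(\alpha,a)=1$ and we measure every point directly. Assume now that $d=d(v)>0$. Put $w=\alpha\sqrt v$ and $z=\alpha\sqrt{1-v}+\sqrt{(1-\alpha^2)v}$, so that
$$d^2+z^2=1,\qquad d\sqrt v+z\sqrt{1-v}=\alpha,\qquad z\sqrt v-d\sqrt{1-v}=\sqrt{1-\alpha^2}.\tag{6}$$
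Choose
$$\rho=d/w\in(0,1),\qquad\bar u=\alpha v+\rho z\sqrt{1-v},\qquad\bar X=w\sqrt{1-v}-\rho z\sqrt v.$$
Differentiation gives $\bar X=v\sqrt{1-v}\,g'(v)/w\ge0$. It follows that $\bar u\le\alpha$, and that $\bar X=0$ and $\bar u=\alpha$ when $v=v^*$. By (6),
$$\bar u-\rho\alpha=(w-\rho d)\sqrt v>0,\qquad\bar X+\rho\sqrt{1-\alpha^2}=(w-\rho d)\sqrt{1-v}.$$
Hence, for $u=(\bar u+o(1))\lambda$ and $X=(\bar X+o(1))\lambda$, the conditions $\rho u\le h$ and $\rho h\le u$ hold for large $N$, and (5) gives
$$\frac{\log(1/q)}{\log N}\to\frac{(w-\rho d)^2}{1-\rho^2}=w^2-d^2=g(v).\tag{7}$$

*Case $v=v^*$.* By Lemma 1, Lemma 3 applies with $u=h$, $X=o(\lambda)$ and $s=s_F$. By (7), $N^{g(v)+o(1)}$ runs suffice.

*Case $v<v^*$.* Here $a+w^2=1$, and we use two phases.

The first phase lowers the variance on $H$ to $1-v$. Take $Q$ and $W$ from Lemma 5. Lemma 1 gives $\Pr\{Q,f(x)>h\}\ge N^{-\alpha^2-o(1)}$. Fix a small $\zeta>0$ and let $Q'=Q\cap\{|W-vh|\le\zeta\lambda\}$.

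If $f(x)>h$ and $|W-vh|>\zeta\lambda$, then $f(x)>h+\zeta\lambda/2$ or $|W-vf(x)|>\zeta\lambda/2$. Since $W-vf(x)$ is independent of $f(x)$, this event has probability at most $N^{-\alpha^2-\Omega(1)}$. Therefore
$$N^{-\alpha^2-o(1)}\le\Pr\{Q',f(x)>h\}\le\Pr Q'\cdot\bar\Phi\Big(\frac{(1-v)h-\zeta\lambda}{\sqrt{1-v}}\Big),$$
so $\Pr Q'\ge N^{-w^2-O(\zeta)}$. Using the independence in Lemma 5 again,
$$\Pr\{Q,f(x)>\bar u\lambda\}\ge\Pr Q'\cdot\bar\Phi\Big(\frac{\bar u\lambda-vh+\zeta\lambda}{\sqrt{1-v}}\Big)\ge N^{-w^2-\rho^2z^2-O(\zeta)}.$$
Now $w^2+\rho^2z^2=\bar u^2+\bar X^2$, and $\zeta$ is arbitrary. By Lemma 3 and (7), $N^{g(v)+o(1)}$ runs achieve $\sigma_*^2\le1-v$ on $H$, except with probability at most $\delta/2$.

For the second phase, apply Lemma 5 to the entire first phase, obtaining a variable $W_x$ for each $x$. Call $x$ a candidate if $\sigma_*^2(x)\le1-v$ and $W_x\ge(d-\zeta)\sqrt v\,\lambda$. By Markov's inequality, with probability $1-o(1)$ there are at most $N^{1-(d-\zeta)^2+\zeta}$ candidates. If so, measure each directly, and otherwise stop. Since $1-d^2=a+g(v)$, this costs $N^{a+g(v)+O(\zeta)}$.

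It remains to check that no point of $H$ fails the test on $W_x$. The variables $Z_1=W_x/\sqrt v$ and $Z_2=(f(x)-W_x)/\sqrt{1-v}$ are independent standard Gaussians. If $f(x)>h$ and $Z_1<(d-\zeta)\lambda$, then (6) gives
$$dZ_1+zZ_2=\frac{zf(x)-\sqrt{1-\alpha^2}\,Z_1}{\sqrt{1-v}}>\Big(1+\zeta\sqrt{\tfrac{1-\alpha^2}{1-v}}-o(1)\Big)\lambda.$$
The left side is a standard Gaussian, so this has probability $o(1/N)$. A union bound, with $\zeta\to0$ sufficiently slowly, proves Theorem 2.

## C Proof of Corollary 1

By Gaussian concentration, $|\max f-\mathbb E\max f|\le\sqrt\lambda$ with probability $1-o(1)$. Put $h=\omega\,\mathbb E\max f-\sqrt\lambda$. On this event the implicit level lies in $[h,h+2\sqrt\lambda]$, so $H\subseteq\{f>h\}$.

Let $n=\lceil N\bar\Phi(h)\rceil=N^{1-\alpha^2+o(1)}$. Whenever the policy outputs more than $n$ points, keep a uniformly random subset of size $n$. A realized score of at least $1/2$ means that $|\hat H\cap H|\ge(|\hat H|+|H|)/4$. The retained set then contains at least $\min\{n,|H|\}/4$ points of $H$ in expectation.

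The modified policy thus has pooled score at least $N^{-o(1)}$ at the explicit level $h$. Apply Theorem 1 with $\delta/2$ and with $F=N^{-o(1)}$, $F\le1/2$. It gives overhead $N^{1/3+o(1)}$ and tolerance $\epsilon_F=o(\lambda)$. Moving from $h$ to the implicit level adds at most $2\sqrt\lambda$ to the tolerance. □

## D Proof of Theorem 3

**Parameters.** Choose $a_0\in(0,a)$ and $v\in(0,1)$ with
$$d(v)>0,\qquad a_0+\alpha^2v<1,\qquad a_0+g(v)>b.$$
If the maximizer defining $G$ has $d(v)>0$, take it and let $a_0$ be slightly below $a$. Otherwise $a\ge1-\alpha^2(1-\alpha^2)$ and $a+G=1$. In that case take $v$ slightly above $1-\alpha^2$ and $a_0$ slightly below $1-\alpha^2v$.

With $d,z$ as in (6), put $\theta_1=d/\sqrt v$ and $\theta_2=z/\sqrt{1-v}$. Then $0<\theta_1<\alpha<\theta_2$ and
$$\theta_1v+\theta_2(1-v)=\alpha,\qquad\theta_1^2v+\theta_2^2(1-v)=1.\tag{8}$$

We define three blocks, with variances $V_j$ and size exponents $L_j$. Set $(V_1,L_1)=(v,\alpha^2v)$ and $R=1-a_0-\alpha^2v$. By (8), $0<R<\theta_2^2(1-v)$.

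- If $R\le\alpha^2(1-v)$, set $(V_2,L_2)=(1-v,R)$ and omit block 3, so that $V_3=L_3=0$.
- Otherwise, choose $V_2,V_3>0$ with sum $1-v$ such that $L_2=\alpha^2V_2$ and $L_3=\theta_2^2V_3$ sum to $R$.

In both cases $\sum_jV_j=1$ and $a_0+\sum_jL_j=1$.

**The prior.** Fix an integer $n$ and $\zeta>0$ with $1/n+7\zeta<a-a_0$. Split each block $j$ into $n$ consecutive levels, each with $(v_i,\ell_i)=(V_j,L_j)/n$. Add a level $0$ with $\ell_0=a_0$ and no variance. Let $D=\prod_i\mathbb Z_{m_i}$, where $m_i=\lceil m^{\ell_i}\rceil$ and $m\to\infty$. Thus $m_i\sim N^{\ell_i}$. Define
$$f(x)=\sum_{i=1}^{2n}\xi_i(x_0,\dots,x_i)+\sum_{i>2n}\xi_i(x_i),$$
where all the variables $\xi_i(\cdot)\sim\mathcal N(0,v_i)$ are independent. We call levels $1,\dots,2n$ *nested* and the later ones *additive*. The covariance depends only on which coordinates of $x-x'$ vanish, so the prior is stationary.

**Lemma 6.** *For a sufficiently small fixed $\zeta'>0$, let $H^\circ$ consist of the points of $H$ whose variables satisfy $\xi_i\ge(\alpha v_i-\zeta')\lambda$ at every level $i\ge1$. Then $\mathbb E|H\setminus H^\circ|=o(\mathbb E|H|)$, and $|H|/\mathbb E|H|\to1$ in $L^1$.*

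*Proof.* Given $f(x)$, the variable $\xi_i$ at $x$ is Gaussian with mean $v_if(x)$ and variance at most one. This proves the first claim.

For the second, we bound $\mathbb E|H^\circ|^2$. Pairs of points that share no variable contribute at most $(\mathbb E|H|)^2$. Consider the pairs that share exactly the variables at a nonempty set $J$ of levels. Let $v(J)=\sum_Jv_i$. Let $\ell(J)$ be $\sum_J\ell_i$, plus $a_0$ if $J$ contains a nested level.

There are at most $N^{2-\ell(J)+o(1)}$ such pairs. The unshared variables of the second point are independent of the first point, so both lie in $H^\circ$ with probability at most $\bar\Phi(h)N^{-\alpha^2(1-v(J))+O(\zeta')}$. Their contribution, relative to $(\mathbb E|H|)^2$, is at most
$$N^{-(\ell(J)-\alpha^2v(J))+O(\zeta')}.$$
Each additive level adds $(\theta_2^2-\alpha^2)v_i>0$ to $\ell(J)-\alpha^2v(J)$. The nested levels, if any, together add at least $a_0+L_2-\alpha^2V_2$, which equals $a_0$ or $1-\alpha^2$. The exponent is therefore negative for small $\zeta'$. Hence $\mathbb E|H^\circ|^2\le(1+o(1))(\mathbb E|H|)^2$, which together with the first claim proves the second. □

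**Lemma 7.** *Some policy with budget $N^a$ has $\mathbb E|\hat H\triangle H|=o(\mathbb E|H|)$.*

*Proof.* For $1\le i\le2n$, average $f$ over all points with a given prefix $(x_0,\dots,x_i)$. The result is the partial sum $\xi_1+\dots+\xi_i$ plus a centered Gaussian of variance at most $1/\min_jm_j$. Similarly, fixing one additive coordinate and averaging over the others gives its variable, up to such an error.

Each average can be estimated by measuring uniformly random points of the corresponding set. We have $\max|f|\le2\lambda$ except with probability at most $N^{-3}$. By sub-Gaussian concentration and a union bound, $(\log N)^{O(1)}$ measurements per estimate make all possible estimates of partial sums and additive variables accurate to $\lambda^{-2}$, except with probability $O(N^{-2})$. This exceptional event contributes $O(1/N)$ to the expected error, and we ignore it below.

The policy first estimates all additive variables. It then descends the nested levels, starting from all $m_0$ values of $x_0$. At level $i$ it estimates the partial sums of the children of the retained prefixes. It retains those whose estimate is at least $(\alpha\bar v_i-2\zeta)\lambda$, where $\bar v_i=v_1+\dots+v_i$. If more than $N^{a_0+7\zeta}$ prefixes qualify, it aborts and outputs the empty set. Otherwise it finally outputs the points that have a retained prefix at level $2n$ and an estimated value above $h$. The cost is at most $N^{a_0+7\zeta+1/n+o(1)}\le N^a$.

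A retained prefix has true partial sum at least $(\alpha\bar v_i-3\zeta)\lambda$. Since $\ell_1+\dots+\ell_i\le\alpha^2\bar v_i$, the expected number of such prefixes is $O(N^{a_0+6\zeta})$. The policy therefore aborts with probability $o(1)$. By the $L^1$ convergence in Lemma 6, aborting contributes $o(\mathbb E|H|)$ to the expected error.

Take $\zeta'\le\zeta/(2n)$. If the policy does not abort, every prefix of a point of $H^\circ$ is retained. Every error then lies in $H\setminus H^\circ$ or satisfies $|f(x)-h|\le(n+1)\lambda^{-2}$. The first set is covered by Lemma 6, and the second has expected size $O(\mathbb E|H|/\lambda)$. □

**Lemma 8.** *For some $c>0$, every policy with budget $N^b$ is $c\lambda$-accurate with probability $o(1)$.*

*Proof.* Move $\theta_1$ and $\theta_2$ slightly towards each other, keeping $\theta_1V_1+\theta_2V_2$ fixed. This strictly lowers $\theta_1^2V_1+\theta_2^2V_2$, which equals $1-L_3$ by (8). Then raise one of them by a much smaller amount. We obtain $0<\theta_1'<\alpha<\theta_2'$ and $c>0$ with
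$$\theta_1'V_1+\theta_2'V_2+\theta_2V_3=\alpha+2c,\qquad\theta_1'^2V_1+\theta_2'^2V_2<a_0+L_1+L_2.\tag{9}$$
If the perturbation is small enough, then also $\theta_2'V_2>4c$ and $b':=a_0+L_1-\theta_1'^2V_1>b$.

Call a prefix $(x_0,\dots,x_n)$ a *cell*. Give the policy all variables of blocks 1 and 3 for free. Whenever it measures a point, reveal all block 2 variables in that point's cell. This can only help, and it covers noiseless measurements. Given everything revealed and the output, the block 2 variables of untouched cells remain independent with their prior distribution.

Call a cell *promising* if each of its block 1 variables lies in $[\theta_1'v_i\lambda,\ \theta_1'v_i\lambda+1]$. We start from $m_0\sim N^{a_0}$ prefixes, and each level multiplies the expected count by $N^{(\alpha^2-\theta_1'^2)v_i+o(1)}$, which tends to infinity. By binomial concentration at each level, there are $N^{b'+o(1)}$ promising cells with probability $1-o(1)$. Since $b'>b$, at least half of them stay untouched.

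Fix the additive coordinates at their maximizers. The maximum at level $i$ is $(\sqrt{\ell_iv_i}+o(1))\lambda$ in probability, so together they contribute $(\theta_2V_3+o(1))\lambda$. In an untouched promising cell, consider the points with these additive coordinates. By (9), each has value
$$(\alpha+2c-\theta_2'V_2+o(1))\lambda+\text{(its block 2 sum)}.$$

If $\hat H$ contains one of these points, then with probability $1/2$ its block 2 sum is negative. Its value is then below $h-c\lambda$, which violates accuracy.

If $\hat H$ contains none of them, accuracy is violated whenever some block 2 sum is at least $\theta_2'V_2\lambda$. Descend through block 2, always choosing the child with the largest variable. Since $\ell_i\le\alpha^2v_i<\theta_2'^2v_i$, this variable exceeds $\theta_2'v_i\lambda$ with probability $N^{\ell_i-\theta_2'^2v_i+o(1)}$, independently across levels.

In either case, the cell causes a violation with conditional probability at least $N^{L_2-\theta_2'^2V_2-o(1)}$. These events are independent across untouched cells. The probability that none occurs is at most
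$$\exp\big(-N^{b'+L_2-\theta_2'^2V_2-o(1)}\big),$$
which tends to zero by (9). □

The realized score equals $1-|\hat H\triangle H|/(|\hat H|+|H|)$, and the pooled score satisfies the same identity with expected counts. Lemmas 6 and 7 therefore give the first part of Theorem 3, and Lemma 8 gives the second.
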